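\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\wC}{\widehat{C}}
\newcommand{\wU}{\widehat{U}}

\begin{document}
\title{\bf Limits of Selection and Aggregation under Pointwise Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction sets are often built from $L$ fitted regression functions, by selecting one of them or by forming a convex combination. Yang and Kuchibhotla showed that selection on $n$ observations costs only order $\sqrt{\log(L)/n}$ in marginal coverage. Their guarantees conditional on the covariates, however, need every candidate to be accurate. We study what is possible when only one candidate, or one combination, is accurate. The candidates are bounded and the covariate distribution is arbitrary. We ask for coverage at each covariate value whenever some fixed width band in the family has the correct conditional probability in both tails. We ask for near-oracle expected width when the errors are also independent of the covariates, symmetric, regular and of bounded variance. Up to logarithmic factors, the minimax sum of the coverage and width slacks is $\min\{1,\sqrt{L/n}\}$ for selection. For convex aggregation with $L\ge\sqrt n\log^2n$, it is $\min\{1,L^{3/4}/\sqrt n\}$. The critical numbers of candidates are thus about $n$ and $n^{2/3}$. A known tolerance $\varepsilon$ in the tail probabilities adds $\varepsilon$ to the first rate and $\varepsilon\sqrt L$ to the second. The lower bounds apply to all procedures and use only conditional densities within a factor of two of a Gaussian.
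\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction interval is issued for one individual, whose covariates are known at the time. It is therefore natural to want coverage at those covariates, and not only on average over a population. Without assumptions, this cannot be achieved by informative intervals (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). It can be achieved with an accurate model. An analyst who does not know which model is accurate will fit many, in the hope that the list contains a good one. This paper asks how long that list can be.

Formally, let $\mu_1,\ldots,\mu_L$ be regression functions fitted on separate data, and suppose $n$ further i.i.d.\ observations are available. Yang and Kuchibhotla (2021) calibrate an interval around each $\mu_\ell$, or around each convex combination, and report the narrowest. They call this efficiency first conformal prediction (EFCP). Its marginal coverage slack is $O(\sqrt{\log(L)/n})$ for selection (their Theorem~1) and $O(\sqrt{L/n})$ for aggregation (their Proposition~1), and they suggest that aggregation also tolerates exponentially many candidates. Their Theorem~6 treats a homoscedastic model with regression function $\mu_0$. Its width bound needs only \emph{one} combination to be close to $\mu_0$. Its bound on coverage given $X_{n+1}=x$ contains $\max_\ell\|\mu_\ell-\mu_0\|_\infty$, and so needs \emph{all} candidates to be close. Their conditional result for quantile regression makes the same kind of assumption.

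We determine how far ``all'' can be weakened to ``one''. For EFCP it cannot be weakened, even when $L=2$. For other procedures it can, but the cost is polynomial in $L$. In the formulation of Section~\ref{sec:form}, with bounded candidates and one exactly correct band, selection can handle about $n$ candidates and convex aggregation about $n^{2/3}$. No procedure can handle more, apart from logarithmic factors. The threshold $n^{2/3}$ is the main result. It differs from the value $\sqrt n$ at which the rate of convex aggregation for squared error changes form (Tsybakov, 2003), and it is attained without any condition on the covariate distribution or on the correlations among the candidates.

We now describe related work. Liang et al.\ (2024) obtain exact marginal coverage after selection without a further data split. Fan et al.\ (2023) and Le Bars and Humbert (2025) bound the width after optimization over a class, also under marginal coverage. Min et al.\ (2026), Zhou et al.\ (2026) and Wang and Wang (2026) propose selection rules aimed at conditional or local performance. Gibbs et al.\ (2025) guarantee coverage over a finite-dimensional class of covariate shifts, and Areces et al.\ (2024) give lower bounds for relaxations of this type. For linear functionals in quantile regression with $p$ sub-Gaussian covariates, He et al.\ (2023) prove asymptotic normality when $p^{8/3}=o(n)$. We know of no earlier minimax result for selection or aggregation under coverage at every covariate value.

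Several of our tools are borrowed. Inversion of sign tests is a standard route to finite sample inference on quantiles (Chernozhukov et al., 2009). Retaining all competitive models is a feature of the sets of Liang et al.\ (2024). The example for selection is the star configuration of active learning (Hanneke and Yang, 2015). The amplification of a uniform error by the square root of the dimension is known from Du et al.\ (2020) and Lattimore et al.\ (2020), and our $\varepsilon\sqrt L$ term is an instance of it. Repeated removal of high leverage points follows Dunagan and Vempala (2004). The main lower bound adapts the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989).

\paragraph{Organization.} Section~\ref{sec:form} states the problem. Sections~\ref{sec:sel} and~\ref{sec:cvx} treat selection and convex aggregation, each with an algorithm, its guarantee and a lower bound. Section~\ref{sec:comp} compares the two problems, and Section~\ref{sec:sum} lists open questions. All proofs are in the supplement.

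\subsection{Problem Formulation}\label{sec:form}
Let $(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i\le n+1$, be i.i.d.\ from $P$, and let $\mathcal D$ consist of the first $n$ pairs. We regard $P$ as a covariate distribution together with a conditional law of $Y$ at every $x$. A \emph{dictionary} is a list of fixed functions $\mu_1,\ldots,\mu_L:\mathcal X\to[-1,1]$ with $L\ge2$. Write $\mu_\theta=\sum_\ell\theta_\ell\mu_\ell$. Let $\Theta_{\cvx}$ be the probability simplex in $\mathbb R^L$ and $\Theta_{\sel}$ its set of vertices.

Fix $\alpha\in(0,1)$, $\Theta\in\{\Theta_{\sel},\Theta_{\cvx}\}$ and a tolerance $\varepsilon\in[0,1]$. We use one assumption for validity and a stronger one for width.
\begin{itemize}
\item[\bf(V)] There are $\theta\in\Theta$ and $t\ge0$ such that, for every $x$, both
\[
\PP(Y>\mu_\theta(x)+t\mid X=x)\quad\text{and}\quad\PP(Y<\mu_\theta(x)-t\mid X=x)
\]
lie in $[\alpha/2-\varepsilon,\alpha/2+\varepsilon]$.
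\item[\bf(W)] $Y=\mu_0(X)+\xi$, where $\|\mu_\theta-\mu_0\|_\infty\le\varepsilon/M$ for some $\theta\in\Theta$. The error $\xi$ is independent of $X$, and $\E\xi^2\le M$. It has a symmetric, continuously differentiable density $f$ with $f\le M$ and $|f'|\le M$. Also $f\ge r$ on $[q-\kappa,q+\kappa]$, where $q$ is the $(1-\alpha)$-quantile of $|\xi|$.
\end{itemize}
The constants $r>0$, $\kappa\in(0,1]$ and $M\ge1$ are fixed, and are such that $\xi\sim N(0,1)$ is allowed. Assumption (W) implies (V). It follows the model in Section~5.2 of Yang and Kuchibhotla (2021), with a variance bound added and with nothing assumed about the accuracy of the other candidates. Assumption (V) allows heteroscedastic, skewed and non-smooth errors.

A \emph{procedure} maps $\mathcal D$ and $x$ to a measurable set $\wC(x)\subseteq\mathbb R$. It may be randomized, and it knows the dictionary and $\varepsilon$. Its coverage slack and width slack are
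\begin{align*}
\CS(\wC)&=\sup_{P\text{ satisfying (V)}}\ \sup_{x\in\mathcal X}\ \big(1-\alpha-\PP(Y_{n+1}\in\wC(x)\mid X_{n+1}=x)\big)_+,\\
\WS(\wC)&=\sup_{P\text{ satisfying (W)}}\big(\E\,\Leb(\wC(X_{n+1}))-2q\big)_+ .
\end{align*}
Both quantities average over $\mathcal D$. The problem is the following.
\begin{quote}
Find the order of $R=\sup\,\inf_{\wC}\{\CS(\wC)+\WS(\wC)\}$, where the supremum is over all covariate spaces and all dictionaries of size $L$.
\end{quote}
We write $R_{\sel}$ or $R_{\cvx}$ according to the choice of $\Theta$. The empty set shows that $R\le1$.

\paragraph{Notation.} Put $[n]=\{1,\ldots,n\}$ and $\tau=1-\alpha/2$. The positive constants $c,C,n_0,\varepsilon_0$ depend only on $(\alpha,r,\kappa,M)$, and $c,C$ may change between occurrences. For $I\subseteq[n]$ and numbers $a_i$, let $Q_I(a)$ be the $k_I$-th smallest of $a_i$, $i\in I$, where
\[
k_I=\big\lfloor|I|(\tau+\varepsilon)+\sqrt{|I|\log n}\big\rfloor+1 .
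\]
Set $Q_I(a)=\infty$ if $k_I>|I|$. Each algorithm below describes an upper endpoint $\wU(x)$. The lower endpoint is minus the output of the same algorithm on $-Y_i$ and $-\mu_\ell$. The set $\wC(x)$ is the closed, possibly empty, interval from the lower to the upper endpoint.

\section{Conditionally Valid Selection}\label{sec:sel}
With the absolute residual score, EFCP and its recalibrated version return intervals whose length does not depend on $x$. This already rules them out.

\begin{prop}\label{prop:fixed}
Let $n\ge n_0$. There is a dictionary with $L=2$ such that $\CS(\wC)+\WS(\wC)\ge c$ whenever $\Leb(\wC(x))$ does not depend on $x$. This holds even if both slacks are computed only over laws with $N(0,1)$ errors and $\mu_0\in\{\mu_1,\mu_2\}$.
\end{prop}

A procedure must therefore widen its interval where plausible candidates disagree. The next algorithm tests candidate $k$ on those observations where it exceeds a rival $j$ by at least as much as it does at $x$.

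\begin{alg}[Selection]\label{alg:sel}\leavevmode
\begin{enumerate}
\item For $k,j\in[L]$, set $I_{kj}=\{i\in[n]:(\mu_k-\mu_j)(X_i)\ge(\mu_k-\mu_j)(x)\}$.
\item For $k\in[L]$, set $T_k=\min_{j\in[L]}Q_{I_{kj}}(Y-\mu_k(X))$.
\item Return $\wU(x)=\max_{k\in[L]}\{\mu_k(x)+T_k\}$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:sel-up}
Let $\Theta=\Theta_{\sel}$, $n\ge n_0$, $L\le n$ and $\varepsilon\le\varepsilon_0$. For every dictionary, Algorithm~\ref{alg:sel} satisfies
\[
\CS(\wC)\le2\varepsilon+\frac2n,\qquad\WS(\wC)\le C\Big(\varepsilon+\sqrt{\frac{L\log n}{n}}\Big).
\]
\end{thm}

The interval is wide only if $x$ is among the most extreme points for the difference between some candidate and the good one. Each candidate can have its own extreme points, which produces the factor $L$. This factor is unavoidable.

\begin{thm}\label{thm:sel-low}
Let $n\ge n_0$ and $y=\min\{1,L/n\}$. Then
\[
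R_{\sel}\ \ge\ c\Big(\varepsilon+\sqrt{\frac{y}{\log(e/y)}}\Big).
\]
\end{thm}

In particular, $L=o(n)$ is necessary for both slacks to vanish. For marginal coverage, $\log L=o(n)$ is sufficient.

\section{Conditionally Valid Convex Aggregation}\label{sec:cvx}
A natural approach to the simplex is to build a confidence region for $\mu_\theta$ and maximize $\mu_\theta(x)$ over it. A region of $L_2$ radius $\sqrt{L/n}$ in an $L$-dimensional space typically allows an error of $L/\sqrt n$ at $x$, so this approach stops at $L=\sqrt n$. We test instead the local averages of the residual signs given by a regularized hat matrix. Points of high leverage are removed first.

\begin{alg}[Convex aggregation]\label{alg:cvx}
Put $A=L^{1/4}\log^{5/4}n$ and $X_{n+1}=x$. For $i\in[n+1]$, let $z_i=(1,\mu_1(X_i),\ldots,\mu_L(X_i))^\top$.
\begin{enumerate}
\item (Trimming) Start with $S=[n+1]$. Compute
\[
W=I_{L+1}+\sum_{i\in S}z_iz_i^\top,\qquad\Pi_{ji}=z_j^\top W^{-1}z_i,\qquad h_i=\Pi_{ii}.
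\]
Delete from $S$ all $i$ with $h_i>A^{-2}$, and repeat until there are none. Put $S'=S\cap[n]$.
\item (Fallback) Set $\widehat T=1+Q_{[n]}(Y)$. If $n+1\notin S$, return $\wU(x)=1+\widehat T$.
\item (Testing) Accept $(\theta,t)\in\Theta_{\cvx}\times(-\infty,\widehat T]$ if there are $e_i\in[-\varepsilon,\varepsilon]$, $i\in S'$, with
\begin{equation}\label{eq:test}
\Big|\sum_{i\in S'}\Pi_{ji}\big(\one\{Y_i\le\mu_\theta(X_i)+t\}-\tau-e_i\big)\Big|\le\sqrt{h_j\log n}\quad\text{for all }j\in S.
\end{equation}
\item Return $\wU(x)=\sup\{\mu_\theta(x)+t:(\theta,t)\text{ is accepted}\}$, with $\sup\emptyset=-\infty$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:cvx-up}
Let $\Theta=\Theta_{\cvx}$, $n\ge n_0$, $L\le n$ and $\varepsilon\le\varepsilon_0$. For every dictionary, Algorithm~\ref{alg:cvx} satisfies
\[
\CS(\wC)\le2\varepsilon+\frac{10}n,\qquad\WS(\wC)\le C\Big(\varepsilon\sqrt L+\frac{L^{3/4}\log^{7/4}n}{\sqrt n}\Big).
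\]
\end{thm}

The proof (Section~\ref{pf:cvx-up}) has two ingredients. First, when the errors have a bounded density, a normalized sum of residual signs fluctuates over the simplex by only about $L^{1/4}$. The VC dimension would give $L^{1/2}$. Second, the expected signs are nonlinear in $\theta$, and we control the effect of this through monotonicity and an $\ell_4$ bound. This is the step that avoids conditions on the design.

The factor $L^{1/4}$ is not an artifact of sign tests. Every procedure pays it.

\begin{thm}\label{thm:cvx-low}
Let $n\ge n_0$ and $L\ge\sqrt n\log^2n$. Then
\[
R_{\cvx}\ \ge\ c\min\Big\{1,\ \varepsilon\sqrt{\frac{L}{\log n}}+\frac{(L/\log n)^{3/4}}{\sqrt n}\Big\}.
\]
\end{thm}

The proof is in Section~\ref{pf:cvx-low}. Here is its idea, with logarithms ignored. A convex combination of random sign functions can equal $s$ at $x$ while having size $s/\sqrt L$ at typical points. Assumption (V) constrains only two quantiles, and a narrow ripple in the error density can move them by $s/\sqrt L$. We add a second combination with unknown coefficients, which blurs the position of the ripple by $L^{-1/2}$. A ripple of that width averages out until those coefficients are learned. Learning them takes information of order $L$, while the ripple supplies $s^2L^{-1/2}$ per observation. The shift therefore stays hidden up to $s\approx L^{3/4}/\sqrt n$.

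\section{Comparison of Selection and Aggregation}\label{sec:comp}
Table~\ref{tab} collects the results. When $L>n$ or $\varepsilon>\varepsilon_0$, the upper bounds follow from $R\le1$.

\begin{table}[h]
\centering
\caption{Marginal coverage slack of EFCP (upper bounds of Yang and Kuchibhotla, 2021) and the minimax conditional slack $R$. The last two columns omit logarithmic factors. The order of $R_{\cvx}$ is for $L\ge\sqrt n\log^2n$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
&Marginal slack&Order of $R$&Critical $L$ at $\varepsilon=0$\\\hline
Selection&$\sqrt{\log(L)/n}$&$\min\{1,\ \varepsilon+\sqrt{L/n}\}$&$n$\\
Convex aggregation&$\sqrt{L/n}$&$\min\{1,\ \varepsilon\sqrt L+L^{3/4}/\sqrt n\}$&$n^{2/3}$\\\hline
\end{tabular}
\end{table}

For example, take $\varepsilon=0$ and $L\asymp n^a$ with $2/3<a<1$. Then EFCP over the simplex has vanishing marginal slack, and $R_{\sel}\to0$. Yet $R_{\cvx}$ stays bounded away from zero.

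The proofs of Theorems~\ref{thm:sel-low} and~\ref{thm:cvx-low} use a known uniform distribution on a finite covariate space. They evaluate width only under Gaussian errors. They evaluate coverage only under conditional densities within a factor of two of some $N(a,1)$ density. These densities do not have uniformly bounded derivatives, and the unfavorable law depends on $x$. The lower bounds therefore do not address coverage under (W) alone, or coverage errors averaged over $x$.

\section{Summary and Future Directions}\label{sec:sum}
For bounded dictionaries, one correct equal-tailed band is enough for approximate pointwise coverage, with near-oracle width under (W). This remains so for up to about $n$ candidates in selection and $n^{2/3}$ in convex aggregation, and fails beyond.

Several questions are left open. We have not determined the logarithmic factors. For $L<\sqrt n\log^2n$, we bound $R_{\cvx}$ from below only through $R_{\cvx}\ge R_{\sel}$, which does not match Theorem~\ref{thm:cvx-up}. Both algorithms take $\varepsilon$ as an input, and adaptation to it would be useful. Finally, Algorithm~\ref{alg:sel} runs in polynomial time, but Algorithm~\ref{alg:cvx} optimizes over a non-convex set. We do not know whether a polynomial time procedure can reach $n^{2/3}$.

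\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Areces, F., Cheng, C., Duchi, J. and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. \emph{COLT}.

Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference} 10.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics} 152.

Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences} 68.

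Fan, J., Ge, J. and Mukherjee, D. (2023). UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv:2306.16549.

Gibbs, I., Cherian, J. and Cand\`es, E. J. (2025). Conformal prediction with conditional guarantees. \emph{JRSS B} 87.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{JMLR} 16.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232.

Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. \emph{STOC}.

Lattimore, T., Szepesv\'ari, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}.

Le Bars, B. and Humbert, P. (2025). On volume minimization in conformal regression. arXiv:2502.09985.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. \emph{JRSS B} 76.

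Liang, R., Zhu, W. and Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.

Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.

Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{COLT}.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{ACML}.

Wang, Y. and Wang, T. (2026). Localized conformal model selection. arXiv:2602.19284.

Yang, Y. and Kuchibhotla, A. K. (2021). Selection and aggregation of conformal prediction sets. arXiv:2104.13871.

Zhou, Z., Zhang, X., Tao, C. and Yang, Y. (2026). Conformal prediction assessment: a framework for conditional coverage evaluation and selection. arXiv:2603.27189.\par}

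\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Limits of Selection and Aggregation under Pointwise Conditional Coverage''
\end{center}

Throughout, $n\ge n_0$ with $n_0$ sufficiently large. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. In the lower bounds, $q=\Phi^{-1}(\tau)$. Lemmas~\ref{lem:Q}--\ref{lem:four} are stated and proved in Section~\ref{sec:aux}.

Assumptions (V) and (W) are invariant under changing the signs of $Y$ and the dictionary. For the upper bounds it therefore suffices to study $\wU$. If $\wU(x)$ falls below the upper end of the band in (V) with probability at most $p$, for all laws and all $x$, then $\CS\le2\varepsilon+2p$. Similarly, $\WS$ is at most twice any uniform bound on $\E[\mathcal E]$, where
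\[
\mathcal E=\big(\wU(X_{n+1})-\mu_0(X_{n+1})-q\big)_+ .
\]

\section{Proof of Proposition~\ref{prop:fixed}}
Take $\mathcal X=\{0,1\}$, $\PP(X=1)=n^{-2}$, $\mu_1=0$ and $\mu_2(x)=x$. The two Gaussian models give laws of $\mathcal D$ within total variation distance $1/n$. Put $\lambda=\varphi(q)$ and $\bar\varphi=(\varphi+\varphi(\cdot-1))/2$. By convexity,
\[
\int(\bar\varphi-\lambda)_+\ <\ \int(\varphi-\lambda)_+=1-\alpha-2q\lambda .
\]
The inequality is strict because $\varphi>\lambda>\varphi(\cdot-1)$ on an interval. Hence every set $B$ satisfies $\int_B\bar\varphi\le1-\alpha-c+\lambda(\Leb(B)-2q)$. Apply this to $B=\wC(1)$ and take expectations under the first model. Since $\Leb(\wC(1))=\Leb(\wC(X_{n+1}))$, we get
\[
1-\alpha-\CS-1/n\ \le\ 1-\alpha-c+\lambda\,\WS .
\]
As $\lambda<1$, the result follows.\qed

\section{Proof of Theorem~\ref{thm:sel-up}}
\paragraph{Coverage.} Suppose (V) holds with $\mu_{k^*}$ and $t^*$. The sets $I_{k^*j}$ depend only on the covariates. Lemma~\ref{lem:Q}(a) and a union bound over $j$ give $\PP(T_{k^*}<t^*)\le L/n^2\le1/n$. Outside this event, $\wU(x)\ge\mu_{k^*}(x)+t^*$.

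\paragraph{Width.} Suppose (W) holds with $\mu_{k^*}$. Put $x=X_{n+1}$, $I_k=I_{kk^*}$ and $m=\min_k|I_k|$. For $i\in I_k$,
\[
\mu_k(x)+Y_i-\mu_k(X_i)\ \le\ \mu_{k^*}(x)+Y_i-\mu_{k^*}(X_i)\ \le\ \mu_0(x)+\xi_i+2\varepsilon .
\]
Thus $\wU(x)\le\mu_0(x)+2\varepsilon+\max_kQ_{I_k}(\xi)$.

Condition on $X_1,\ldots,X_{n+1}$ and put $a=(\varepsilon+3\sqrt{\log(n)/m})/r$, with $a=\infty$ if $m=0$. If $a\le\kappa$, Lemma~\ref{lem:Q}(b) shows that $\mathcal E\le2\varepsilon+a$ with probability at least $1-L/n^2$. If $a>\kappa$, we use $\E[\mathcal E\mid X_1,\ldots,X_{n+1}]\le C$. In both cases Lemma~\ref{lem:Q}(c) gives
\[
\E[\mathcal E\mid X_1,\ldots,X_{n+1}]\le C\Big(\varepsilon+\sqrt{\frac{\log n}{m+1}}\Big).
\]
The number $|I_k|+1$ counts the $i\in[n+1]$ at which $\mu_k-\mu_{k^*}$ is at least its value at $X_{n+1}$. By exchangeability, $\PP(|I_k|+1\le u)\le u/(n+1)$. Hence $\PP(m+1\le u)\le Lu/n$, and
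\[
\E(m+1)^{-1/2}\le\int_0^\infty\min\{1,L/(nv^2)\}\,dv=2\sqrt{L/n}.
\]
This proves the width bound.\qed

\section{Proof of Theorem~\ref{thm:sel-low}}
We begin with a reduction that is also used for Theorem~\ref{thm:cvx-low}. For a small constant $a_0\in(0,1/2]$, define
\[
\widetilde\varphi=(1-a_0)\varphi+a_0\frac{1-\alpha}{2q}\ \text{ on }[-q,q],\qquad\widetilde\varphi=\varphi\ \text{ elsewhere}.
\]
This is a density with mass $\alpha/2$ on each side of $[-q,q]$. It satisfies $\widetilde\varphi\le1$, and $\varphi/2\le\widetilde\varphi\le2\varphi$ if $a_0$ is small. Since $(1-\alpha)/(2q)>\varphi(q)$, there are constants $\lambda\in(0,1)$ and $c_0>0$ such that $\widetilde\varphi\ge\lambda+c_0$ on $[-q,q]$ and $\widetilde\varphi\le\lambda-c_0$ elsewhere.

Let $\nu_a$ have density $\widetilde\varphi(\cdot-a)$, and put $J_a=[a-q,a+q]$. For every measurable $B$,
\begin{equation}\label{eq:np}
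c_0\Leb(B\triangle J_a)\le\int(\one_B-\one_{J_a})(\lambda-\widetilde\varphi(\cdot-a))=\lambda(\Leb(B)-2q)+1-\alpha-\nu_a(B).
\end{equation}

In all constructions, $X$ is uniform on $\mathcal X=\mathcal Z\times[n^2]$, where $\mathcal Z$ is finite and the dictionary depends only on the first coordinate. Changing the conditional law at one $x$ then changes the law of $\mathcal D$ by at most $1/n$ in total variation. Let $P_\theta$ be the law with $Y\mid X\sim N(\mu_\theta(X),1)$.

\begin{lemma}\label{lem:red}
Let $\theta$ be a finitely supported random element of $\Theta$, and let $0\le s\le2q$ and $\eta\ge0$. Suppose that for each $x$ the following hold.
\begin{enumerate}
\item[(i)] For each value of $\theta$ there is a law $P_\theta^x$ satisfying (V) whose conditional law at $x$ is $\nu_{\mu_\theta(x)+s}$.
\item[(ii)] Let $\PP_0$ and $\PP_1$ be the laws of $(\mu_\theta(x),\mathcal D)$ when, given $\theta$, the data come from $P_\theta$ and $P_\theta^x$ respectively. Then $\PP_1(B)\le e^2\PP_0(B)+\eta$ for all events $B$.
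\end{enumerate}
Then every procedure satisfies $\CS+\WS\ge(2c_0s-\eta)/(1+e^2/c_0)-1/n$.
\end{lemma}
\begin{proof}
Put $D(x)=\E_0\Leb(\wC(x)\triangle J_{\mu_\theta(x)})$. Replacing the conditional law of $P_\theta$ at $x$ by $\nu_{\mu_\theta(x)}$ preserves (V). Therefore $\E_0\,\nu_{\mu_\theta(x)}(\wC(x))\ge1-\alpha-\CS-1/n$. Each $P_\theta$ satisfies (W), so averaging \eqref{eq:np} gives
\begin{equation}\label{eq:close}
c_0\,\E D(X)\le\WS+\CS+1/n .
\end{equation}
Next, \eqref{eq:np} implies $\nu_{a+s}(J_a)\le1-\alpha-2c_0s$. As $\widetilde\varphi\le1$, it follows that
\[
\nu_{a+s}(B)\le1-\alpha-2c_0s+\min\{1,\Leb(B\triangle J_a)\}.
\]
Take $a=\mu_\theta(x)$ and $B=\wC(x)$, and integrate under $\PP_1$. Condition (ii) extends from indicators to $[0,1]$-valued functions. Together with (i), it gives $2c_0s\le\CS+e^2D(x)+\eta$. Now average over $x$ and use \eqref{eq:close}.
\end{proof}

Take $\mathcal Z=[L-1]$, $\mu_L=0$ and $\mu_k(z)=s\one\{z=k\}$ for $k<L$. Set $s=c_1\sqrt{y/\log(e/y)}$. If the constant $c_1$ is small, then
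\[
s\le\min\{c_0,2q,1/2\}\quad\text{and}\quad8s^2\log(1/s)\le8c_1^2(1+\log(1/c_1))\,y\le L/n .
\]
Let $\theta$ be the last vertex. If $x$ has first coordinate $k$, let $P_\theta^x$ be the Gaussian model with mean $\mu_k$, modified at $x$ to $\nu_s$. This satisfies (V).

Let $\Lambda$ be the likelihood ratio of $\mathcal D$ between the unmodified model with mean $\mu_k$ and $P_\theta$. Put $p=2\log(1/s)$, so that $p\ge1$ and $ps\le1$. Then
\[
\E_0\Lambda^{p+1}=\Big(1+\frac{e^{p(p+1)s^2/2}-1}{L-1}\Big)^n\le\exp(4np^2s^2/L)\le e^p .
\]
By Markov's inequality, the unmodified model gives the event $\Lambda>e^2$ probability at most $e^{-p}=s^2$. So (ii) holds with $\eta=s^2+1/n$, and Lemma~\ref{lem:red} gives $R_{\sel}\ge cs-C/n$.

For the term in $\varepsilon$, take the zero dictionary and $s'=\min\{\varepsilon,2q\}$. Modify $P_\theta$ only at $x$, to $\nu_{s'}$. Each tail probability of $[-q,q]$ changes by at most $s'$, so (V) holds. Lemma~\ref{lem:red} with $\eta=1/n$ gives $R_{\sel}\ge c\varepsilon-C/n$. Average the two bounds. Since $s\ge c/\sqrt{n\log n}$, the terms $C/n$ are absorbed.\qed

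\section{Proof of Theorem~\ref{thm:cvx-up}}\label{pf:cvx-up}
The definition of $W$ gives, for $j\in S$,
\begin{equation}\label{eq:hat}
\sum_{i\in S}\Pi_{ji}^2=z_j^\top W^{-1}(W-I_{L+1})W^{-1}z_j\le h_j\le A^{-2},\qquad\sum_{i\in S}h_i\le L+1 .
\end{equation}
Also, the symmetric matrix $(\Pi_{ji})_{j,i\in S'}$ has operator norm at most one.

\paragraph{Coverage.} Suppose (V) holds with $(\theta^*,t^*)$, and condition on the covariates. Since $\mu_{\theta^*}\ge-1$, we have $\PP(Y_i<t^*-1\mid X_i)\le\tau+\varepsilon$. Lemma~\ref{lem:Q}(a) gives $\PP(\widehat T<t^*)\le n^{-2}$.

Take $e_i=\PP(Y_i\le\mu_{\theta^*}(X_i)+t^*\mid X_i)-\tau$. By Hoeffding's inequality and \eqref{eq:hat}, each inequality in \eqref{eq:test} fails at $(\theta^*,t^*)$ with probability at most $2n^{-2}$. So, whether or not $n+1\in S$, we have $\wU(x)\ge\mu_{\theta^*}(x)+t^*$ with probability at least $1-5/n$.

\paragraph{Width, step 1: trimming.} Assume (W) with $\theta^*$, and let $x=X_{n+1}$. Carry out the deletions one at a time. A deletion can only increase the remaining leverages, so each deletion multiplies $\det W$ by $1-h_i\le\exp(-A^{-2})$. Always $\det W\ge1$, and initially $\det W\le(n+2)^{L+1}$ by Hadamard's inequality. Hence at most $(L+1)A^2\log(n+2)$ points are deleted. Trimming treats the $n+1$ points symmetrically, so
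\begin{equation}\label{eq:exch}
\PP(n+1\notin S)\le\frac{CLA^2\log n}{n},\qquad\E\big[h_{n+1}\one\{n+1\in S\}\big]\le\frac{L+1}{n+1}.
\end{equation}

\paragraph{Step 2: a good event.} Condition on covariates for which $n+1\in S$. For $\theta\in\Theta_{\cvx}$ and $t\in[q-2,q+4]$, put
\begin{equation}\label{eq:b}
b_i(\theta,t)=\one\{Y_i\le\mu_\theta(X_i)+t\}-\PP(Y_i\le\mu_\theta(X_i)+t\mid X_i).
\end{equation}
Let $\varepsilon_0\le r\kappa/2$. By Lemmas~\ref{lem:Q}(b), \ref{lem:sign} and~\ref{lem:four}, the following hold with probability at least $1-C/n$. First, $\widehat T\le3+Q_{[n]}(\xi)\le q+4$. Second, for all such $(\theta,t)$,
\begin{equation}\label{eq:good}
\Big|\sum_{i\in S'}\Pi_{n+1,i}b_i\Big|\le CA\sqrt{h_{n+1}},\qquad\Big(\sum_{j\in S'}\Big|\sum_{i\in S'}\Pi_{ji}b_i\Big|^4\Big)^{1/4}\le C\sqrt A .
\end{equation}
Work on this event and fix an accepted pair $(\theta,t)$, with its numbers $e_i$. If $t<q-2$, then $\mu_\theta(x)+t\le\mu_{\theta^*}(x)+q$. We may thus assume $t\in[q-2,q+4]$. Put $\beta=(t-q,\theta-\theta^*)$ and $\Delta_i=z_i^\top\beta$. Then $\|\beta\|_2\le5$ and $|\Delta_i|\le6$. Our aim is to bound $\Delta_{n+1}$.

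Let $F$ be the distribution function of $\xi$, and put $G(u)=(F(q+u)-F(q))/f(q)$. Since $F(q)=\tau$ and $M\|\mu_{\theta^*}-\mu_0\|_\infty\le\varepsilon$,
\[
\one\{Y_i\le\mu_\theta(X_i)+t\}-\tau-e_i-b_i=f(q)\big(G(\Delta_i)+e_i'\big),\qquad|e_i'|\le2\varepsilon/r .
\]
Define $\gamma=W^{-1}\sum_{i\in S'}z_i(G(\Delta_i)+e_i')$ and $u_j=z_j^\top\gamma$. By \eqref{eq:hat}, $\sum_jh_j^2\le(L+1)A^{-2}$. So \eqref{eq:test} and \eqref{eq:good} give
\begin{equation}\label{eq:u}
|u_{n+1}|\le CA\sqrt{h_{n+1}},\qquad\Big(\sum_{j\in S'}u_j^4\Big)^{1/2}\le CA .
\end{equation}

\paragraph{Step 3: removing the nonlinearity.} We claim that for $|\Delta|\le6$ and all real $u$,
\begin{equation}\label{eq:scalar}
(\Delta-u)(G(\Delta)-u)\ \ge\ c(\Delta-u)^2-C|\Delta-u|\,u^2 .
\end{equation}
The function $G$ is nondecreasing, $G'\ge r/M$ on $[-\kappa,\kappa]$, and $|G(v)-v|\le Mv^2/(2r)$ for all $v$. If $|u|\le\kappa/2$, then
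\[
|G(\Delta)-G(u)|\ge(r/M)\min\{|\Delta-u|,\kappa/2\}\ge c|\Delta-u|,
\]
and \eqref{eq:scalar} follows by adding and subtracting $G(u)$. If $|u|>\kappa/2$, then $|G(\Delta)-\Delta|\le18M/r\le Cu^2$, and \eqref{eq:scalar} follows by adding and subtracting $\Delta$.

The definition of $\gamma$ says that $\gamma+\sum_{i\in S}z_iu_i=\sum_{i\in S'}z_i(G(\Delta_i)+e_i')$. Take the inner product with $\beta-\gamma$ and rearrange:
\begin{multline*}
\sum_{i\in S'}(\Delta_i-u_i)(G(\Delta_i)-u_i)+\|\beta-\gamma\|_2^2+(\Delta_{n+1}-u_{n+1})^2\\
=(\beta-\gamma)^\top\beta+(\Delta_{n+1}-u_{n+1})\Delta_{n+1}-\sum_{i\in S'}(\Delta_i-u_i)e_i' .
\end{multline*}
Let $D^2=(\beta-\gamma)^\top W(\beta-\gamma)=\|\beta-\gamma\|_2^2+\sum_{i\in S}(\Delta_i-u_i)^2$. By \eqref{eq:u}, \eqref{eq:scalar} and Cauchy--Schwarz, the left side is at least $cD^2-CAD$. The right side is at most $D(11+2\varepsilon\sqrt n/r)$. Hence $D\le C(A+\varepsilon\sqrt n)$, and
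\[
|\Delta_{n+1}|\le|u_{n+1}|+D\sqrt{h_{n+1}}\le C\sqrt{h_{n+1}}\,(A+\varepsilon\sqrt n).
\]

\paragraph{Step 4: averaging.} The last bound is uniform over accepted pairs. So $\mathcal E\le\varepsilon+C\sqrt{h_{n+1}}(A+\varepsilon\sqrt n)$ on the good event. Lemma~\ref{lem:Q}(c) and \eqref{eq:exch} now give
\[
\E[\mathcal E]\le C\sqrt{\frac Ln}\,(A+\varepsilon\sqrt n)+C\min\Big\{1,\frac{LA^2\log n}n\Big\}\le C\varepsilon\sqrt L+CA\sqrt{\frac{L\log n}n}.
\]
Substituting the value of $A$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:cvx-low}}\label{pf:cvx-low}
\paragraph{Step 1: the dictionary.} Put $m=\lfloor L/4\rfloor$ and $d=\lceil L/\log^2n\rceil$. Then $d\ge\sqrt n$ and $2(m+d)\le L$. Let $\mathcal Z=\{\pm1\}^m\times\{\pm1\}^d$, with coordinates $(U,V)$. The dictionary consists of the functions $\pm U_j$ and $\pm V_j$, with repetitions to reach size $L$. Its convex hull consists of the linear functions whose coefficients have $\ell_1$ norm at most one.

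Fix $x$, with $\mathcal Z$-coordinates $(u,v)$. For $s\in[0,1/2]$ define
\[
\delta(U)=s\,u^\top U/m,\qquad\bar\delta=s\sqrt{6\log(n)/m}.
\]
The coefficients of $\delta$ have $\ell_1$ norm $s$. Moreover $\delta(u)=s$ and $\E\delta(U)^2=s^2/m$. By Hoeffding's inequality, $\PP(|\delta(U)|>\bar\delta)\le2n^{-3}$. Call a covariate value \emph{exceptional} if it equals $x$ or has $|\delta(U)|>\bar\delta$. The sample contains an exceptional value with probability at most $2/n$.

\paragraph{Step 2: the term in $\varepsilon$.} Take $\mu_\theta=0$ and $s=\min\{1/2,2q,\varepsilon\sqrt{m/(6\log n)}\}$. Let $P_\theta^x$ have conditional law $\nu_s$ at $x$, $N(\delta(U),1)$ at the other exceptional values, and $N(0,1)$ elsewhere. As $\bar\delta\le\varepsilon$, the band $\delta(U)\pm q$ satisfies (V). Lemma~\ref{lem:red} with $\eta=2/n$ gives
\begin{equation}\label{eq:epsterm}
R_{\cvx}\ge c\min\{1,\varepsilon\sqrt{L/\log n}\}-C/n .
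\end{equation}

For the rest of the proof, set
\[
\sigma=\frac{c_1}d,\qquad\omega=\frac{8\sqrt{\log n}}{\sigma\sqrt d},\qquad s=c_2\min\Big\{1,\frac{(L/\log n)^{3/4}}{\sqrt n}\Big\}.
\]
We first choose $c_1\le1/2$ small, and then $c_2\le\min\{1/2,2q\}$ small in terms of $c_1$. In Steps 3--5, $C$ depends on neither. We have $\omega\ge n^{1/4}$, and substitution gives
\begin{equation}\label{eq:par}
\bar\delta\,\omega\le Cc_2/c_1,\qquad nd\sigma^2\le c_1^2d,\qquad n\omega s^2/m\le C(c_2^2/c_1)\,d .
\end{equation}

\paragraph{Step 3: a ripple that moves two quantiles.} Let $\psi(y)=\int_1^2\cos(wy)\,dw$. Then $\psi$ is even, $\psi(0)=1$ and $|\psi(y)|+|\psi'(y)|\le C/(1+|y|)$. For a number $\delta$ with $|\delta|\le\bar\delta$, put $y_\pm=\delta\pm q$ and
\[
k_\delta(y)=a_+\psi(\omega(y-y_+))+a_-\psi(\omega(y-y_-)),\qquad F_\delta=\Phi+\varphi k_\delta .
\]
Choose $a_\pm$ so that $F_\delta(y_\pm)=\Phi(\pm q)$. This is the linear system
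\[
a_\pm+\psi(2q\omega)\,a_\mp=\frac{\Phi(\pm q)-\Phi(y_\pm)}{\varphi(y_\pm)} .
\]
Since $|\psi(2q\omega)|\le1/2$ for large $n$, it has a solution with $|a_\pm|\le C|\delta|$. We have $F_\delta'=\varphi(1+g_\delta)$, where $g_\delta(y)=k_\delta'(y)-yk_\delta(y)$ satisfies
\[
|g_\delta(y)|\le C|\delta|\Big(1+\sum_\pm\frac{\omega}{1+\omega|y-y_\pm|}\Big).
\]
By \eqref{eq:par}, a small $c_2$ ensures $\bar\delta\omega\le1$ and
\begin{equation}\label{eq:g}
\|g_\delta\|_\infty\le\tfrac12,\qquad\sup_a\int g_\delta(y)^2\varphi(y-a)\,dy\le C\delta^2\omega .
\end{equation}
Thus $F_\delta$ is a distribution function, with mass $\alpha/2$ on each side of $[\delta-q,\delta+q]$.

Let $\zeta$ be uniform on $\{\pm\sigma\}^d$, and choose $\theta=\theta(\zeta)$ with $\mu_\theta=\zeta^\top V$. Under $P_\theta^x$, let the conditional law of $Y-\zeta^\top V$ be $\nu_s$ at $x$, $N(\delta(U),1)$ at the other exceptional values, and $F_{\delta(U)}$ elsewhere. The center of the band $\zeta^\top V+\delta(U)\pm q$ has coefficients of $\ell_1$ norm $c_1+s\le1$. Both conditional tail probabilities of this band equal $\alpha/2$ everywhere. So condition (i) of Lemma~\ref{lem:red} holds.

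Let $P_\theta'$ agree with $P_\theta$ at exceptional values and with $P_\theta^x$ elsewhere. Using $P_\theta'$ in place of $P_\theta^x$ changes the law of $(\zeta^\top v,\mathcal D)$ by at most $2/n$. We pass from $P_\theta$ to $P_\theta'$ one observation at a time.

\paragraph{Step 4: the vector $\zeta$ is not learned.} Fix $i\in[n]$. Given $\zeta$, draw the observations before $i$ from $P_\theta'$ and those after $i$ from $P_\theta$. Let $O$ consist of these $n-1$ observations and $\zeta^\top v$. Let $\pi$ be the conditional law of $\zeta$ given $O$, and let $H$ be the Hamming distance between two conditionally independent draws from $\pi$. We claim that
\begin{equation}\label{eq:ham}
\PP(H<d/4)\le(d+2)e^{-d/32}\le n^{-8}.
\end{equation}

As a reference law, take $Y\sim N(0,1)$ independent of $X$. Let $\Lambda_\zeta$ be the likelihood ratio of the $n-1$ observations, given $\zeta$, against the reference. For $|a|\le1$, the identity $\varphi(y)^2/\varphi(y+a)=e^{a^2}\varphi(y-a)$ and \eqref{eq:g} give
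\[
\int\frac{(F_\delta'(y-a)-\varphi(y))^2}{\varphi(y)}\,dy\le2(e^{a^2}-1)+2e^{a^2}\!\int g_\delta(y)^2\varphi(y-a)\,dy\le C(a^2+\delta^2\omega).
\]
This also covers Gaussian observations, because $F_0=\Phi$. Apply it with $a=\zeta^\top V$ and average over $X$. By \eqref{eq:par}, for small $c_1$ and $c_2$,
\[
\E_{\rm ref}\Lambda_\zeta^2\le\exp\{Cn(d\sigma^2+\omega s^2/m)\}\le e^{d/16}\quad\text{for every }\zeta .
\]

The variable $\zeta^\top v$ takes $d+1$ values. Let $Z$ be the density of $O$ with respect to the product of counting measure on these values and the reference law. Then $\PP(Z(O)<e^{-d/32})\le(d+1)e^{-d/32}$. The density of $\pi$ with respect to the prior is $\Lambda_\zeta/Z(O)$ on the vectors $\zeta$ with the observed value of $\zeta^\top v$, and zero elsewhere. So, with $\zeta,\zeta'$ independent draws from the prior,
\begin{align*}
\PP\big(H<d/4,\ Z(O)\ge e^{-d/32}\big)&\le e^{d/32}\,\E_{\zeta,\zeta'}\big[\one\{\#\{j:\zeta_j\ne\zeta_j'\}<d/4\}\,\E_{\rm ref}\Lambda_\zeta\Lambda_{\zeta'}\big]\\
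&\le e^{d/32}\,e^{-d/8}\,e^{d/16}=e^{-d/32}.
\end{align*}
The last line uses Hoeffding's inequality and Cauchy--Schwarz. Since $d\ge\sqrt n$, this proves \eqref{eq:ham}.

\paragraph{Step 5: the ripple averages out.} Let $(U,V)$ now be the coordinates of $X_i$. They are independent of $(\zeta,O)$. Put $\widehat\pi(w)=\int e^{-\mathrm iw\zeta^\top V}\pi(d\zeta)$. Averaging over the independent signs $V_j$ gives
\[
\E|\widehat\pi(w)|^2=\E\big[\cos(2w\sigma)^H\big].
\]
Suppose $\omega/2\le|w|\le5\omega/2$. Then $\omega\sigma\le|2w\sigma|\le5\omega\sigma\le\pi/2$, since $\omega\sigma=8\sqrt{\log(n)/d}$. Therefore $0\le\cos(2w\sigma)\le e^{-\omega^2\sigma^2/2}$. Now $e^{-\omega^2\sigma^2d/8}=n^{-8}$, so \eqref{eq:ham} gives
\begin{equation}\label{eq:char}
\E|\widehat\pi(w)|\le2n^{-4}\quad\text{for }\omega/2\le|w|\le5\omega/2 .
\end{equation}

Write $\delta=\delta(U)$ if $X_i$ is not exceptional and $\delta=0$ otherwise. Switching observation $i$ from $P_\theta$ to $P_\theta'$ changes the law of $(O,X_i,Y_i)$ in total variation by $\frac12\E\int|K(y)|\,dy$, where
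\[
K(y)=\int(\varphi k_\delta)'(y-\zeta^\top V)\,\pi(d\zeta).
\]
Let $\Gamma\sim N(0,1)$, let $T$ be independent and uniform on $[-2,-1]\cup[1,2]$, and put $\Omega=\Gamma+\omega T$. Then $\varphi(y)=\varphi(0)\E e^{\mathrm i\Gamma y}$ and $\psi(y)=\E e^{\mathrm iTy}$. Consequently,
\[
(\varphi k_\delta)'(y)=\varphi(0)\sum_\pm a_\pm\,\E\big[\mathrm i\Omega\,e^{-\mathrm i\omega Ty_\pm}e^{\mathrm i\Omega y}\big].
\]
As $|a_\pm|\le C/\omega$, this yields $\sup_y|K(y)|\le(C/\omega)\,\E_\Omega[|\Omega|\,|\widehat\pi(\Omega)|]$. When $|\Gamma|\le\omega/2$, the bound \eqref{eq:char} applies. The complementary event contributes at most $n^{-4}$, because $\omega\ge n^{1/4}$. Hence $\E\sup_y|K(y)|\le Cn^{-4}$.

Furthermore, $|(\varphi k_\delta)'|\le\varphi$ and $|\zeta^\top V|\le1$. So the integral of $|K|$ over $|y|>\log n$ is at most $\PP(|\Gamma|>\log n-1)\le n^{-4}$. Each switch thus costs at most $Cn^{-4}\log n$, and all $n$ switches cost at most $1/n$.

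Condition (ii) of Lemma~\ref{lem:red} therefore holds with $\eta=3/n$, for every $x$. We obtain $R_{\cvx}\ge cs-C/n$. Average this with \eqref{eq:epsterm}. Since $s\ge c_2n^{-1/8}$, the terms $C/n$ are absorbed.\qed

\section{Auxiliary Lemmas}\label{sec:aux}
We use three standard results; see Boucheron et al.\ (2013).
\begin{itemize}
\item \emph{Bounded differences.} Suppose a function of independent variables changes by at most $|v_i|$ when the $i$-th variable changes. Then it exceeds its mean by more than $\|v\|_2\sqrt y$ with probability at most $e^{-2y}$. For sums, this is Hoeffding's inequality.
\item \emph{Bernstein's maximal inequality.} Consider $K$ sums, each of independent centered terms bounded by one, and each of variance at most $\sigma^2$. Their expected largest absolute value is at most $C(\sigma\sqrt{\log(2K)}+\log(2K))$.
\item \emph{Sudakov's inequality.} A bounded set $\mathcal T\subset\mathbb R^k$ has a Euclidean $\rho$-net of log-cardinality at most $Cw^2/\rho^2$. Here $w=\E\sup_{v\in\mathcal T}v^\top\Gamma$ for a standard Gaussian vector $\Gamma$.
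\end{itemize}

\begin{lemma}\label{lem:Q}
Let $I\subseteq[n]$ be fixed.
\begin{enumerate}
\item[(a)] If the $a_i$ are independent and $\PP(a_i<t)\le\tau+\varepsilon$, then $\PP(Q_I(a)<t)\le n^{-2}$.
\item[(b)] Under (W), if $(\varepsilon+3\sqrt{\log(n)/|I|})/r\le a\le\kappa$, then $\PP(Q_I(\xi)>q+a)\le n^{-2}$.
\item[(c)] Under (W) with $\varepsilon\le\alpha/8$, both algorithms satisfy $\E[\mathcal E^2\mid X_1,\ldots,X_{n+1}]\le C$. In particular, an event of conditional probability at most $C/n$ contributes at most $C/\sqrt n$ to the conditional mean of $\mathcal E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $Q_I(a)<t$, then $\#\{i\in I:a_i<t\}\ge k_I$. This exceeds the mean of the count by more than $\sqrt{|I|\log n}$, so Hoeffding's inequality applies.

(b) We have $\PP(\xi\le q+a)\ge\tau+ra$. With probability at least $1-n^{-2}$, the number of $i\in I$ with $\xi_i\le q+a$ is therefore at least $|I|(\tau+\varepsilon)+2\sqrt{|I|\log n}\ge k_I$.

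(c) Both algorithms satisfy $\wU\le2+Q_{[n]}(Y)$; for Algorithm~\ref{alg:sel}, take $j=k$. For large $n$ we have $k_{[n]}\le n(1-\alpha/4)$, so $Q_{[n]}(Y)\le4(\alpha n)^{-1}\sum_i|Y_i|$. Since $|\mu_0|\le2$, this gives $\mathcal E\le C(1+n^{-1}\sum_i|\xi_i|)$. Now use $\E\xi^2\le M$ and Cauchy--Schwarz.
\end{proof}

In the last two lemmas, (W) holds, $L\le n$, and the covariates are fixed. With $b_i$ as in \eqref{eq:b}, define a random seminorm on $\mathbb R^n$ by
\[
N(v)=\sup_{\theta\in\Theta_{\cvx},\ t\in[q-2,q+4]}\Big|\sum_{i=1}^nv_ib_i(\theta,t)\Big| .
\]
Vectors indexed by $S'$ are extended by zero.

\begin{lemma}\label{lem:sign}
For every $v\in\mathbb R^n$ and $y>0$, $\PP\big(N(v)>\|v\|_2(CA+\sqrt y)\big)\le e^{-2y}$.
\end{lemma}
\begin{proof}
By the bounded differences inequality, it suffices to show $\E N(v)\le CA\|v\|_2$. We first prove that
\begin{equation}\label{eq:ind}
\E N(\one_I)\le C\sqrt m\,L^{1/4}\log^{3/4}n\quad\text{for every }I\subseteq[n]\text{ with }|I|=m\ge1.
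\end{equation}
Let $\mathcal G$ be the set of vectors $(\mu_\theta(X_i)+t)_{i\le n}$ that occur in $N$. Its $\ell_\infty$ diameter is at most $8$. Put
\[
\mathcal H(\rho)=\log n\cdot\min\{L,\rho^{-2}\log n\}.
\]
For $1/n\le\rho\le16$, the set $\mathcal G$ has an $\ell_\infty$ $\rho$-net of log-cardinality at most $C\mathcal H(\rho)$. To see this, use a $\rho/2$-grid for $t$. The first term of the minimum then comes from an $\ell_1$ net of the simplex. The second comes from Maurey's sampling argument (Pisier, 1981). Draw $k=\lceil8\rho^{-2}\log(4n)\rceil$ dictionary elements independently according to $\theta$. By Hoeffding's inequality, with positive probability their average is within $\rho/2$ of $\mu_\theta$ at all $n$ points. There are at most $L^k\le n^k$ such averages.

Let $\rho_0$ solve $m\rho_0=\mathcal H(\rho_0)$. Then $\rho_0\ge1/n$. If $\rho_0>1$, then $m\le\mathcal H(1)\le\sqrt L\log^{3/2}n$, and \eqref{eq:ind} follows from $N(\one_I)\le m$. Otherwise put $\rho_j=2^j\rho_0$, and let $J$ be the first index with $\rho_J\ge8$. Take nets $\mathcal G_j$ at these scales, with $\mathcal G_J$ a single point. Note that $\mathcal H(\rho_j)\le m\rho_j$ for all $j$.

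The $Y_i$ have densities bounded by $M$. Replacing $g\in\mathcal G$ by its nearest $g'\in\mathcal G_0$ therefore changes the centered sum by at most
\[
\sum_{i\in I}\one\{|Y_i-g_i'|\le\rho_0\}+Mm\rho_0 .
\]
By Bernstein's maximal inequality, the expected maximum of this over $g'$ is at most $Cm\rho_0=C\sqrt{m\rho_0\mathcal H(\rho_0)}$.

Next link each point of $\mathcal G_j$ to a nearest point of $\mathcal G_{j+1}$. The increment along a link has variance at most $2Mm\rho_j$. So the expected largest increment at level $j$ is at most $C\sqrt{m\rho_j\mathcal H(\rho_j)}$. The point of $\mathcal G_J$ contributes at most $\sqrt m$. Finally, summing two geometric series gives
\[
\sum_j\sqrt{\rho_j\mathcal H(\rho_j)}=\sqrt{\log n}\,\sum_j\min\Big\{\sqrt{L\rho_j},\sqrt{\log(n)/\rho_j}\Big\}\le CL^{1/4}\log^{3/4}n .
\]
This proves \eqref{eq:ind}.

Now let $v\ge0$ have ordered entries $v_{(1)}\ge\cdots\ge v_{(n)}$, and put $v_{(n+1)}=0$. Then $v=\sum_m(v_{(m)}-v_{(m+1)})\one_{I_m}$ for sets with $|I_m|=m$. Moreover,
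\[
\sum_m(v_{(m)}-v_{(m+1)})\sqrt m\le\sum_m\frac{v_{(m)}}{\sqrt m}\le\|v\|_2\sqrt{1+\log n}.
\]
So \eqref{eq:ind} gives $\E N(v)\le CA\|v\|_2$. For general $v$, treat the positive and negative parts separately.
\end{proof}

\begin{lemma}\label{lem:four}
Let $\Pi=(\Pi_{ji})_{j,i\in S'}$. With probability at least $1-1/n$,
\[
\sup_{\theta\in\Theta_{\cvx},\ t\in[q-2,q+4]}\|\Pi\,b(\theta,t)\|_4\le C\sqrt A .
\]
\end{lemma}
\begin{proof}
By duality, the supremum equals $\sup_{v\in\mathcal T}N(v)$, where $\mathcal T=\{\Pi a:\|a\|_{4/3}\le1\}$. We have $\|\Pi a\|_2\le\|a\|_2$, and $\|\Pi a\|_\infty\le A^{-1}\|a\|_2$ by \eqref{eq:hat}. Hence $\|\Pi a\|_4\le A^{-1/2}\|a\|_2$. By duality again, $\mathcal T$ lies in the Euclidean ball of radius $A^{-1/2}$. Its Gaussian width is
\[
w=\E\|\Pi\Gamma\|_4\le\Big(3\sum_jh_j^2\Big)^{1/4}\le CL^{1/4}A^{-1/2}.
\]
Put $\rho_k=2^{-k}A^{-1/2}$ and $K=\lceil\log_2n\rceil$. Let $\mathcal T_0=\{0\}$, and let $\mathcal T_k\subseteq\mathcal T$ be the $\rho_k$-net given by Sudakov's inequality. Link each point of $\mathcal T_k$ to a point of $\mathcal T_{k-1}$ within distance $2\rho_k$. Apply Lemma~\ref{lem:sign} to each link at level $k$, with $y=\log|\mathcal T_k|+\log n$. All these bounds hold together with probability at least $1-K/n^2\ge1-1/n$. For the remainder after level $K$, use $N(v)\le\sqrt n\|v\|_2$. We obtain
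\[
\sup_{v\in\mathcal T}N(v)\le\sqrt n\,\rho_K+\sum_{k=1}^K2\rho_k\Big(CA+\frac{Cw}{\rho_k}+\sqrt{\log n}\Big)\le C\sqrt A+Cw\log n\le C\sqrt A,
\]
where the last step uses $L^{1/4}\log n\le A$.
\end{proof}

\end{document}
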